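\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}
\usepackage{hyperref}

\theoremstyle{definition}
\newtheorem{fact}{Fact}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{proposition}{Proposition}

\newcommand{\va}{\pmb{a}}
\newcommand{\vg}{\pmb{g}}
\newcommand{\x}{\pmb{x}}
\newcommand{\y}{\pmb{y}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\mA}{\mathcal{A}}
\newcommand{\mB}{\mathcal{B}}
\newcommand{\mS}{\mathcal{S}}
\newcommand{\mT}{\mathcal{T}}
\newcommand{\wt}{\widetilde}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\off}{off}
\DeclareMathOperator{\dist}{dist}

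\begin{document}

\title{Positive Semidefinite Low-Rank Recovery via Quadratic Sampling without Moment Assumptions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Semidefinite programming recovers a positive semidefinite matrix $M_0\in\C^{n\times n}$ of rank $r$ from $\mathcal{O}(rn)$ quadratic samples $\va_k^*M_0\va_k$ when the sampling vectors have independent sub-Gaussian entries. Huang and Li recently weakened this hypothesis to $4+\delta$ finite moments.

We show that for symmetric entries no moment of any order is needed, and we determine the price of arbitrary tails. Under a nondegeneracy condition on the part of each law inside the unit disc, semidefinite-constrained empirical risk minimization is uniform, stable, and robust with $m=\mathcal{O}(rn\log 2r)$ samples. The constants do not depend on the tails, and the data are neither truncated nor reweighted. The logarithm is necessary: for one fixed symmetric law, a graph coloring obstruction defeats the program, and also trace minimization, below $(r-1)\log(r-1)$ samples per dimension. For phase retrieval with i.i.d.\ symmetric entries we obtain a dichotomy. Either no number of samples determines all signals, or PhaseLift recovers all of them robustly from $\mathcal{O}(n)$ samples.
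\end{abstract}

\section{Introduction}

Phase retrieval, covariance sketching, and quantum state tomography all ask for a positive semidefinite matrix of (approximately) low rank, given a few values of its quadratic form~\cite{CSV,CCG,KRT}. Let $\mathcal{H}_n$ be the space of Hermitian $n\times n$ matrices. Sampling vectors $\va_1,\ldots,\va_m\in\C^n$ define the map $\mA(M)=\{\va_k^*M\va_k\}_{k=1}^m$ on $\mathcal{H}_n$, and one observes
\begin{equation}\label{eq:sample}
\y=\mA(M_0)+\pmb{\omega},
\end{equation}
where $M_0\succeq0$ is unknown and $\pmb{\omega}\in\R^m$ is noise. Phase retrieval is the case $M_0=\x_0\x_0^*$.

We study the semidefinite-constrained empirical risk minimization program
\begin{equation}\label{PSD}
\min_{M\in\mathcal{H}_n}\ \|\mA(M)-\y\|_{\ell_q}\quad\text{subject to}\quad M\succeq0 .
\end{equation}
It has no tuning parameter, and in rank one it is the form of PhaseLift analyzed in~\cite{CL,DH}.

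The first guarantees for~\eqref{PSD} and for nuclear norm minimization concerned Gaussian vectors~\cite{CSV,CL,DH,KRT,KKRT} and vectors with independent sub-Gaussian entries~\cite{CCG,KS}. Krahmer and St\"oger~\cite{KS} named heavy tails as a direction for further work. Huang and Li~\cite{HL} then proved that $\mathcal{O}(rn)$ samples suffice for independent, centered, nondegenerate entries with $4+\delta$ moments. They point out that this is close to the limit of their method, which needs the variance of $\va^*M\va$. Their proof also uses concentration of the sample covariance matrix.

Two neighboring results suggest that much less should suffice. Abdalla, de Dios Pont, Ramos and Taylor~\cite{ADRT} characterized stable phase retrieval on the span of independent real random variables in $L^2$, although their theorem involves neither finitely many samples nor an algorithm. For linear measurements, Tikhomirov~\cite{Tik} bounded the smallest singular value of a tall i.i.d.\ matrix from below with no moment assumption. We therefore ask:
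\begin{itemize}
\item[] \textbf{\textit{Does the program~\eqref{PSD} need any assumption on the tails of the entries? If not, how many samples do arbitrary tails cost?}}
\end{itemize}

We answer both questions for independent symmetric entries. No tail assumption is needed, and the worst-case sample complexity has order $rn\log 2r$. The upper bound covers symmetric stable laws, Student laws with any number of degrees of freedom, and laws for which even $\E\log(1+|a|)$ is infinite. The lower bound shows that the familiar order $rn$ is not universal. In rank one the two orders agree, so PhaseLift attains the optimal order for every symmetric law for which phase retrieval is possible at all.

The difficulty is that the samples have no common scale. A few entries can dominate each $\va_k$, and the size of $\va_k^*H\va_k$ is then unrelated to any fixed norm of the error matrix $H$. Our first ingredient is a normalization chosen separately for each $H$, by minimizing a logarithmic potential over the semidefinite majorants of $\pm H$. It plays the role of the covariance matrix. It is inspired by Tyler's scatter estimator~\cite{Tyler} and Forster's radial isotropic position~\cite{Forster}. Because the entries are independent, the normalization has only $\mathcal{O}(n)$ parameters.

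After normalization, $H$ may be visible on only a fraction $1/r$ of the samples, so a small ball estimate at a single scale is too weak. Our second ingredient is a multiscale compression argument for ratios of linear functions on the semidefinite cone. Greedy corrections were used to bound covering numbers by Zhang~\cite{Zhang}, and multiscale level sets were used for restricted isometries by Haviv and Regev~\cite{HR}. The device of charging the corrections at all scales to one convex potential appears in the work of Burstein, Iosevich and Krause~\cite{BIK} on subsampled Fourier matrices. We use it with the log-determinant potential, which requires no bound on the sampling matrices.

As for notation, $\|\cdot\|_*$, $\|\cdot\|_F$, and $\|\cdot\|_{op}$ are the nuclear, Frobenius, and operator norms, and $\|M\|_{\max}=\max_{i,j}|M_{ij}|$. We put $\ip{A}{B}=\Tr(A^*B)$ and $|A|=(A^*A)^{1/2}$. Following~\cite{HL}, $M^r$ is a best rank-$r$ approximation of $M$ and $M^{r,c}=M-M^r$. The symbols $\E_m$ and $\PP_m$ denote the empirical mean and measure of the $m$ samples. The constants $c,C,C_1,\ldots$ and those implicit in $\lesssim$ and $\gtrsim$ are positive and universal unless stated otherwise.

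Section~\ref{sec:main} states the upper and lower bounds. Section~\ref{sec:proof} develops the two ingredients and proves both theorems. Section~\ref{sec:PR} treats phase retrieval. Two elementary facts are verified in the appendices.

\section{Main Results}\label{sec:main}

A random variable $a$ is symmetric if $a$ and $-a$ have the same law. Apart from symmetry, our hypothesis says nothing about how the mass outside the unit disc is distributed.

\begin{definition}\label{def:adm}
Let $\zeta\in(0,1]$. A random vector $\va\in\C^n$ is \emph{$\zeta$-admissible} if its entries $a_i$ are independent and symmetric and, for each $i$,
\begin{equation}\label{eq:condition}
\PP(|a_i|\le1)\ge\tfrac12,\qquad \Var(|b_i|^2)\ge\zeta,\qquad \E|b_i|^2-|\E b_i^2|\ge\zeta,
\end{equation}
where $b_i$ has the law of $a_i$ conditioned on $|a_i|\le1$.
\end{definition}

Deviations from low rank are measured by a quantile. Put $\kappa=\zeta/400$ and, for $Z\succeq0$,
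\begin{equation*}
\tau(Z)=\min\Big\{t\ge0:\ \PP\Big(\sum_{i=1}^nZ_{ii}(1+|a_i|^2)>t\Big)\le\kappa\Big\}.
\end{equation*}
This quantity is finite and positively homogeneous, and $\tau(0)=0$.

\begin{theorem}\label{thm:upper}
Let $\{\va_k\}_{k=1}^m$ be independent copies of a $\zeta$-admissible vector $\va\in\C^n$. Let $1\le r\le n$ and
\begin{equation}\label{eq:m}
m\ge C_1\,\zeta^{-3}\,rn\log(2r/\zeta).
\end{equation}
The following holds with probability at least $1-e^{-C_2\zeta^3m/r}$. For every $M_0\succeq0$, every $\pmb{\omega}\in\R^m$, and every $q\ge1$, each solution $M^\sharp$ of~\eqref{PSD} satisfies
\begin{equation*}
\|M_0-M^\sharp\|_F\le\frac{400}{\zeta\sqrt r}\,\tau(M_0^{r,c})+C_3\frac{\|\pmb{\omega}\|_{\ell_q}}{\nu\, m^{1/q}},
\end{equation*}
where $\nu=\zeta^{3/2}$ if $q\ge2$, and $\nu=\zeta^{3/q}r^{1/2-1/q}$ if $1\le q<2$. In particular, in the absence of noise every $M_0\succeq0$ of rank at most $r$ is recovered exactly.
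\end{theorem}

The next theorem shows that $r\log 2r$ cannot be replaced by a function of smaller order, even if the constant may depend on the whole law of the entries. Let
\begin{equation}\label{eq:law}
a=e^{\mathrm{i}\varphi}\exp(U^{-2}-4),
\end{equation}
where $\varphi$ and $U$ are independent and uniform on $[0,2\pi)$ and $(0,1)$. A vector with i.i.d.\ entries of this law is $\zeta$-admissible for a universal $\zeta>0$.

\begin{theorem}\label{thm:lower}
Let all entries of $\{\va_k\}_{k=1}^m$ be independent with the law~\eqref{eq:law}. Fix $r\ge3$ and $0<\beta<(r-1)\log(r-1)$, and let $m\le\beta n$. With probability tending to one as $n\to\infty$, there are a matrix $M_0\succeq0$ of rank at most $r$ and a matrix $M_1\succ0$ such that
\begin{equation*}
\mA(M_1)=\mA(M_0)\qquad\text{and}\qquad\Tr M_1=\Tr M_0 .
\end{equation*}
Thus, for noiseless data, $M_0$ is not the unique solution of~\eqref{PSD}, of trace minimization over the semidefinite cone, or of nuclear norm minimization.
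\end{theorem}

\begin{remark}[Admissible Laws]\label{re:adm}
Let $\mu$ be a symmetric law on $\C$ that is concentrated neither on a circle centered at $0$ nor on a line through $0$. A large open disc centered at $0$ has measure at least $1/2$. It also contains two support points of different moduli, and two support points that are linearly independent over $\R$. After rescaling this disc to radius one, \eqref{eq:condition} holds with some $\zeta=\zeta(\mu)>0$. So Theorem~\ref{thm:upper} applies to every such law. For the excluded laws recovery is impossible; see Section~\ref{sec:PR}.
\end{remark}

\begin{remark}[The Stability Term]
Suppose that $\max_i\E|a_i|^p\le\alpha_p$ for some $0<p\le2$. Subadditivity of $t\mapsto t^{p/2}$ and Markov's inequality give
\begin{equation*}
\tau(Z)\le\Big(\frac{1+\alpha_p}{\kappa}\sum_{i=1}^nZ_{ii}^{p/2}\Big)^{2/p}.
\end{equation*}
For $p=2$, the first term in Theorem~\ref{thm:upper} is therefore at most a constant multiple of the usual quantity $\|M_0^{r,c}\|_*/\sqrt r$, with a constant depending on $\zeta$ and $\alpha_2$.
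\end{remark}

\begin{remark}[The Logarithm Comes from the Relaxation]
The Hermitian matrices of unit norm and rank at most $2r$ form a semialgebraic set of dimension less than $4rn$. Each of them lies in $\ker\mA$ only for tuples $(\va_k)$ in a set of codimension at least $m$. Since the law~\eqref{eq:law} has a density, $m=4rn$ samples almost surely distinguish all Hermitian matrices of rank at most $r$. Theorem~\ref{thm:lower} thus exhibits an unbounded gap between identifiability and semidefinite recovery.
\end{remark}

\begin{remark}[Scope]
When $4+\delta$ moments exist, the results of~\cite{HL} have no logarithm, require only mean zero, and also cover indefinite targets. Here symmetry replaces the mean-zero condition, which has no meaning without a first moment, and we do not treat asymmetric laws. For indefinite targets, see Remark~\ref{re:nuclear}. Our bounds match in the worst case over laws. They do not decide whether the logarithm is needed for a given law with polynomial tails.
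\end{remark}

\section{Proof of Main Results}\label{sec:proof}

\subsection{Preliminaries}

\subsubsection{Error Directions}

Let $\mT_r$ be the set of $H\in\mathcal{H}_n$ with $\|H\|_F=1$ for which there are $L,Z\succeq0$ with
\begin{equation}\label{eq:Tr}
H+L+Z\succeq0,\qquad \operatorname{rank}L\le r,\qquad\tau(Z)\le\kappa\sqrt r .
\end{equation}

\begin{lemma}\label{lm:reduction}
The error bound of Theorem~\ref{thm:upper} holds whenever, for a universal $c\in(0,1]$,
\begin{equation}\label{eq:key}
\inf_{H\in\mT_r}\ \frac1m\sum_{k=1}^m\min\{(\va_k^*H\va_k)^2,\,r\}\ge c\,\zeta^3 .
\end{equation}
\end{lemma}

\begin{proof}
Inequality~\eqref{eq:key} implies
\begin{equation}\label{eq:lq}
\|\mA(H)\|_{\ell_q}\ge c\,\nu\,m^{1/q}\qquad\text{for all }H\in\mT_r .
\end{equation}
For $q\ge2$ this is the comparison of power means. For $q<2$ use $|t|^q\ge r^{q/2-1}\min\{t^2,r\}$.

Now let $H=M^\sharp-M_0$. Since $M_0$ is feasible, $\|\mA(H)\|_{\ell_q}\le2\|\pmb{\omega}\|_{\ell_q}$. If $\|H\|_F\le\tau(M_0^{r,c})/(\kappa\sqrt r)$, we are done. Otherwise $H+M_0^r+M_0^{r,c}\succeq0$ shows that $H/\|H\|_F\in\mT_r$, and~\eqref{eq:lq} applies.
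\end{proof}

\subsubsection{Distribution-Free Tools}

Consider a family $\mathcal{C}$ of subsets of a Euclidean space, indexed by $p$ real parameters. We say that it has \emph{bounded complexity} if membership is given by a fixed Boolean combination of $\mathcal{O}(1)$ polynomial inequalities of degree $\mathcal{O}(1)$ in the point and the parameters. Such a family has VC dimension $\mathcal{O}(p)$, whatever the dimension of the space~\cite[Theorem 2.2]{GJ}. Haussler's packing bound~\cite{Haussler} and the relative Vapnik--Chervonenkis inequality~\cite[Theorem 5.1]{BBL} then take the following form.

\begin{lemma}[\cite{GJ,Haussler,BBL}]\label{lm:VC}
Let $\mathcal{C}$ have $p$ parameters and bounded complexity, and let $\PP$ be any probability measure.
\begin{itemize}
\item[(a)] For $0<\delta\le1/2$ there is $\mathcal{C}_0\subset\mathcal{C}$ with $\log|\mathcal{C}_0|\lesssim p\log(1/\delta)$ such that each $E\in\mathcal{C}$ satisfies $\PP(E\triangle E_0)\le\delta$ for some $E_0\in\mathcal{C}_0$.
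\item[(b)] For $m\ge p$ independent samples and $u>0$, with probability at least $1-e^{-u}$,
\begin{equation*}
\PP_m(E)\le2\PP(E)+C\,\frac{p\log(em/p)+u}{m}\qquad\text{for all }E\in\mathcal{C}.
\end{equation*}
\end{itemize}
\end{lemma}

A real polynomial $Y$ of degree at most two, in independent random signs or in jointly Gaussian variables, satisfies $\E Y^4\le81(\E Y^2)^2$; see~\cite[Chapter 9]{OD}. By the Paley--Zygmund inequality,
\begin{equation}\label{eq:PZ}
\PP\big(Y^2\ge\tfrac14\E Y^2\big)\ge\tfrac1{144}.
\end{equation}

\subsubsection{Normalized Samples}\label{subsec:normal}

We identify $\va\in\C^n$ with the vector $\wt\va\in(\R^2)^n$ whose blocks are $\wt a_i=(\Re a_i,\Im a_i)^\top$. Real $2n\times2n$ matrices are divided into $2\times2$ blocks, and for such matrices the subscripts $ij$ refer to blocks. The operation $\off$ sets the diagonal blocks to zero. For $M\in\mathcal{H}_n$, let $\wt M$ be the real symmetric matrix with $\wt\va^\top\wt M\wt\va=\va^*M\va$ for all $\va$. It has the eigenvalues of $M$ with doubled multiplicities, and $\wt M_{ii}=M_{ii}I_2$.

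Let $\Theta\cong\R^{5n}$ be the set of pairs $\theta=(T,h)$, where $T$ is block diagonal and $h\in\R^n$. Define
\begin{equation*}
\Xi_\theta(\va)=\Big(\off\big(T\wt\va\wt\va^\top T^\top\big),\ \sum_{i=1}^nh_i|a_i|^2,\ \sqrt r\Big)\in\R^{2n\times2n}\oplus\R\oplus\R .
\end{equation*}
Let $R_\theta(\va)\ge\sqrt r$ be the Euclidean norm of $\Xi_\theta(\va)$. Write $Q_\theta(\va)$ and $D_\theta(\va)$ for the first two components of the unit vector $\Xi_\theta(\va)/R_\theta(\va)$.

The matrix $Q_\theta$ has trace zero. It is bounded above by a semidefinite matrix of rank at most one, so it has at most one positive eigenvalue. Hence
\begin{equation}\label{eq:Qnuc}
\|Q_\theta\|_*=2\lambda_{\max}(Q_\theta)\le2,\qquad|D_\theta|\le1 .
\end{equation}
For $\varepsilon\in\{\pm1\}^n$ put $\varepsilon\va=(\varepsilon_ia_i)_i$ and $J_\varepsilon=\diag(\varepsilon_1I_2,\ldots,\varepsilon_nI_2)$. Since $T$ commutes with $J_\varepsilon$,
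\begin{equation}\label{eq:signs}
R_\theta(\varepsilon\va)=R_\theta(\va),\qquad D_\theta(\varepsilon\va)=D_\theta(\va),\qquad Q_\theta(\varepsilon\va)=J_\varepsilon Q_\theta(\va)J_\varepsilon .
\end{equation}
Below, $\varepsilon$ is uniform and independent of everything else, so that $\varepsilon\va$ has the law of $\va$.

\subsection{Self-Normalized Quadratic Form}

The following estimate replaces the moment bounds for quadratic forms in~\cite{KS,HL}.

\begin{proposition}\label{prop:quad}
Let $\va$ be $\zeta$-admissible and $H\in\mT_r$. There is a real positive definite matrix $W$ with $-W\preceq\wt H\preceq W$ such that, for
\begin{equation*}
T=\diag\big(W_{11}^{1/2},\ldots,W_{nn}^{1/2}\big),\qquad\theta=\big(T,(H_{ii})_{i=1}^n\big),
\end{equation*}
one has
\begin{equation*}
\mathcal{E}:=\E\Big(\frac{\va^*H\va}{R_\theta(\va)}\Big)^2\gtrsim\frac{\zeta^3}{r}.
\end{equation*}
\end{proposition}

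\begin{proof}
\textbf{Step 1. Choice of $W$.}
Take $L,Z$ as in~\eqref{eq:Tr}, and let $\Lambda=I_{2n}+\diag(\wt a_1\wt a_1^\top,\ldots,\wt a_n\wt a_n^\top)$. With probability at least $1-\kappa$,
\begin{equation*}
\ip{\wt Z}{\Lambda}=\sum_iZ_{ii}(2+|a_i|^2)\le2\kappa\sqrt r .
\end{equation*}
Thus $\E\min\{1,\ip{\wt Z}{\Lambda}/\sqrt r\}\le3\kappa$. By dominated convergence there is $\eta>0$ such that $B=\wt Z+\eta I_{2n}$ satisfies
\begin{equation}\label{eq:B}
\E\min\{1,\ip{B}{\Lambda}/\sqrt r\}\le4\kappa .
\end{equation}
For real $V\succeq0$ set
\begin{equation*}
S_V=\sqrt r+\ip{B+V}{\Lambda},\qquad\Phi(V)=\E\log(S_V/S_0).
\end{equation*}
We have $1\le S_V/S_0\le1+\|V\|_{op}/\eta$, so $0\le\Phi(V)<\infty$ whatever the tails of $\va$.

Call a real symmetric $V$ a \emph{majorant} if $-V\preceq\wt H\preceq V$. Every majorant is positive semidefinite. Choose a majorant $V$ for which $\Phi(V)$ is within $1/4$ of the infimum over all majorants. Put $W=B+V$ and
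\begin{equation*}
s_i=\wt a_i^\top W_{ii}\wt a_i,\qquad S=S_V=\sqrt r+\Tr W+\sum_is_i .
\end{equation*}
By~\eqref{eq:B}, $\E[\ip{B}{\Lambda}/S]\le4\kappa$.

\textbf{Step 2. A Substitute for the Covariance.}
Define
\begin{equation*}
\sigma=\E\frac1S,\qquad\Sigma_i=\E\frac{\wt a_i\wt a_i^\top}{S},\qquad\Sigma=\diag(\Sigma_1,\ldots,\Sigma_n),\qquad G=\Sigma^{1/2}\wt H\Sigma^{1/2}.
\end{equation*}
These are finite because $S\ge1+\eta|a_i|^2$. The variable $S-s_i$ is independent of $a_i$. On the event $|a_i|\le1$ we have $s_i\le\Tr W$, and so $S\le2(S-s_i)$. The smallest eigenvalue of $\E\,\wt b_i\wt b_i^\top$ equals $\frac12(\E|b_i|^2-|\E b_i^2|)\ge\zeta/2$. Consequently,
\begin{equation}\label{eq:Sigma}
\Sigma\succeq\frac{\zeta\sigma}{8}I_{2n},\qquad\E\frac{\Lambda}{S}=\Sigma+\sigma I_{2n}\preceq\frac9\zeta\Sigma,\qquad\sigma\le\frac8\zeta\|G\|_F .
\end{equation}
The last inequality follows from the first and $\|\wt H\|_F\ge1$.

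The matrix $V'=\Sigma^{-1/2}|G|\Sigma^{-1/2}$ is a majorant, and $\ip{V'}{\Sigma}=\|G\|_*$. The choice of $V$ gives $-\frac14\le\E\log(S_{V'}/S)\le\E[S_{V'}/S]-1$. Together with~\eqref{eq:Sigma}, this yields
\begin{equation}\label{eq:var}
\frac34\le\E\frac{S_{V'}}{S}\le\frac{8\sqrt r}{\zeta}\|G\|_F+4\kappa+\frac9\zeta\|G\|_* .
\end{equation}

Next, $-G\preceq\Sigma^{1/2}\wt L\Sigma^{1/2}+\Sigma^{1/2}\wt Z\Sigma^{1/2}$. The first summand has rank at most $2r$. The second has trace $\ip{\wt Z}{\Sigma}\le\E[\ip{B}{\Lambda}/S]\le4\kappa$. By Weyl's inequality, the positive eigenvalues of $-G$ beyond the $2r$ largest have sum at most $4\kappa$. Therefore
\begin{equation*}
\|G\|_*\le\Tr G+2\sqrt{2r}\,\|G\|_F+8\kappa .
\end{equation*}
Insert this in~\eqref{eq:var}. Since $4\kappa+72\kappa/\zeta<1/4$, we obtain
\begin{equation}\label{eq:G}
(\Tr G)^2+\|G\|_F^2\gtrsim\zeta^2/r .
\end{equation}

\textbf{Step 3. Averaging over Signs.}
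Put $d_i=H_{ii}|a_i|^2$ and $x_{ij}=\wt a_i^\top\wt H_{ij}\wt a_j$, and let
\begin{equation*}
d=\sum_id_i,\qquad w=\sum_{i\ne j}x_{ij}^2,\qquad z=r+\sum_{i\ne j}s_is_j .
\end{equation*}
Then $R_\theta^2=d^2+z$, and averaging over $\varepsilon$ gives $\mathcal{E}=\E[(d^2+2w)/(d^2+z)]$. From $-W\preceq\wt H\preceq W$ we get $x_{ij}^2\le s_is_j$ and $|d_i|\le s_i$. Hence $w\le z\le S^2$ and $|d|\le S$. It follows that
\begin{equation}\label{eq:two}
\mathcal{E}\ge\E\frac wz\qquad\text{and}\qquad\mathcal{E}\ge\frac12\E\Big(\frac dS\Big)^2 .
\end{equation}

\textbf{Step 4. Off-Diagonal Blocks.}
Fix $i\ne j$. The variable $Y=S-s_i-s_j$ is independent of $(a_i,a_j)$, and
\begin{equation*}
z\le2s_is_j+2(s_i+s_j)Y+Y^2\le2(s_i+Y)(s_j+Y).
\end{equation*}
Let $\psi(s)=\E[1/(s+Y)]$. Two decreasing functions of $Y$ are nonnegatively correlated. Conditioning on $(a_i,a_j)$, we find
\begin{equation*}
\E\frac{x_{ij}^2}{z}\ge\frac12\E\big[x_{ij}^2\psi(s_i)\psi(s_j)\big]=\frac12\Tr\big(\Sigma_i'\wt H_{ij}\Sigma_j'\wt H_{ij}^\top\big),
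\end{equation*}
where $\Sigma_l'=\E[\wt a_l\wt a_l^\top/(s_l+Y)]\succeq\Sigma_l$ for $l\in\{i,j\}$. The last trace is thus at least $\|G_{ij}\|_F^2$. By~\eqref{eq:two},
\begin{equation}\label{eq:off}
\sum_{i\ne j}\|G_{ij}\|_F^2\le2\mathcal{E}.
\end{equation}

\textbf{Step 5. Diagonal Blocks.}
For $t>0$, weight the law of $\va$ by the density $e^{-tS}/\E e^{-tS}$. The entries remain independent under the new law, and each $d_i$ has a finite variance $\Var_t(d_i)$ because $|d_i|\le s_i$. Let $d_i',s_i'$ be computed from an independent copy $a_i'$ of $a_i$. Then
\begin{equation*}
\E[d^2e^{-tS}]\ge\E e^{-tS}\sum_i\Var_t(d_i)=\sum_i\frac{\E\big[(d_i-d_i')^2e^{-t(S+s_i')}\big]}{2\,\E e^{-ts_i}} .
\end{equation*}
Use $\E e^{-ts_i}\le1$, multiply by $t$, and integrate over $t>0$. This gives
\begin{equation*}
\E\Big(\frac dS\Big)^2\ge\frac12\sum_i\E\frac{(d_i-d_i')^2}{(S+s_i')^2}.
\end{equation*}
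Restrict the $i$-th term to the event $|a_i'|\le1$, on which $s_i'\le S$. For every real $x$,
\begin{equation*}
\E(x-|b_i|^2)^2\ge(x-\E|b_i|^2)^2+\zeta\ge\zeta x^2/2 .
\end{equation*}
We conclude that $\E(d/S)^2\ge\frac\zeta{32}\sum_i\E(d_i/S)^2$.

Since $G_{ii}=H_{ii}\Sigma_i$, we have $\|G_{ii}\|_F\le|H_{ii}|\Tr\Sigma_i=|\E[d_i/S]|$ and $\Tr G=\E[d/S]$. By~\eqref{eq:two},
\begin{equation*}
\sum_i\|G_{ii}\|_F^2\le64\,\mathcal{E}/\zeta,\qquad(\Tr G)^2\le2\mathcal{E}.
\end{equation*}
These two bounds, \eqref{eq:off}, and~\eqref{eq:G} prove the proposition.
\end{proof}

\subsection{Multiscale Compression}

For a real symmetric $N\times N$ matrix $A$, a number $D\in[-1,1]$, and a real matrix $X\succ0$, set
\begin{equation*}
F_X(A,D)=\frac{\ip{A}{X}+D}{1+\ip{|A|}{X}}\in[-1,1].
\end{equation*}
Let $\mathcal{X}_N=\{X:\ X\succeq I_N,\ \Tr X\le2N\}$.

\begin{proposition}\label{prop:comp}
Let $\{(A_k,D_k)\}_{k=1}^m$ be independent copies of an arbitrary random pair $(A,D)$ as above. Let $m\ge N$ and $u>0$. With probability at least $1-2e^{-u}$,
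\begin{equation*}
\E F_X^2\lesssim\E_mF_X^2+\frac{N\log(em/N)+u}{m}\qquad\text{for all }X\in\mathcal{X}_N .
\end{equation*}
\end{proposition}

We use the potential $\Psi(X)=\Tr X-\log\det X-N$ on the positive definite cone. It is nonnegative and strictly convex, its sublevel sets are compact, and $\Psi\le N$ on $\mathcal{X}_N$. Appendix~\ref{ap:bregman} verifies the following inequality.

\begin{fact}\label{fact:bregman}
For all $X,Y\succ0$ and all $(A,D)$,
\begin{equation*}
\Psi(Y)-\Psi(X)-\ip{\nabla\Psi(X)}{Y-X}\ge\tfrac1{16}\big(F_Y(A,D)-F_X(A,D)\big)^2 .
\end{equation*}
\end{fact}

\begin{proof}[Proof of Proposition~\ref{prop:comp}]
In Steps 1--3 we fix $2m$ pairs $(A_k,D_k)$ and write $F_X(k)=F_X(A_k,D_k)$. Let $\gamma_j=2^{-j}$, and let $J$ be the least positive integer with $\gamma_J^2\le N/m$.

\textbf{Step 1. Constraints.}
A \emph{constraint} on $Y\succ0$ is a condition $F_Y(k)\ge y$ or $F_Y(k)\le y$, where $k\le2m$ and $y\in[-1,1]\cap\frac{\gamma_J}{8}\mathbb{Z}$. Clearing the denominator turns it into a linear inequality in $Y$. The number $N'$ of constraints satisfies $N\le N'\lesssim m\sqrt{m/N}$.

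For a feasible set $\mB$ of constraints, let $X_\mB$ be the unique minimizer of $\Psi$ subject to $\mB$. Suppose that $\mB\subset\mB'$ and that $\mB'$ is feasible. Optimality gives $\ip{\nabla\Psi(X_\mB)}{X_{\mB'}-X_\mB}\ge0$. By Fact~\ref{fact:bregman},
\begin{equation}\label{eq:gain}
\Psi(X_{\mB'})-\Psi(X_\mB)\ge\tfrac1{16}\max_k\big(F_{X_{\mB'}}(k)-F_{X_\mB}(k)\big)^2 .
\end{equation}

\textbf{Step 2. Greedy Selection.}
Given $X\in\mathcal{X}_N$, start with $\mB=\emptyset$ and run through stages $j=1,\ldots,J$, keeping all earlier constraints. Stage $j$ continues while some $k$ has $|F_X(k)-F_{X_\mB}(k)|>\gamma_j/4$. For such a $k$ there is a constraint that $X$ satisfies and whose threshold $F_{X_\mB}(k)$ misses by at least $\gamma_j/8$. Add it to $\mB$.

By~\eqref{eq:gain}, each addition in stage $j$ raises $\Psi(X_\mB)$ by at least $\gamma_j^2/1024$. Since $X$ remains feasible, $\Psi(X_\mB)\le\Psi(X)\le N$ throughout. So the procedure ends, and the numbers $t_j$ of additions satisfy $\sum_jt_j\gamma_j^2\le1024N$. Let $\mB_j$ be the set of constraints after stage $j$. Then
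\begin{equation}\label{eq:budget}
\sum_{j=1}^J\gamma_j^2|\mB_j|=\sum_{i=1}^Jt_i\sum_{j=i}^J\gamma_j^2\lesssim N .
\end{equation}
For any feasible $\mB$, define $E_j(\mB)=\{k:|F_{X_\mB}(k)|\ge\frac34\gamma_j\}$. The stopping rule gives
\begin{equation}\label{eq:sandwich}
\{k:|F_X(k)|\ge\gamma_j\}\subset E_j(\mB_j)\subset\{k:|F_X(k)|\ge\gamma_j/2\}.
\end{equation}

\textbf{Step 3. A Random Half.}
Let $\mS$ contain one element of each pair $\{k,m+k\}$, chosen uniformly and independently. For a fixed $E\subset\{1,\ldots,2m\}$,
\begin{equation*}
\E\exp\big(\tfrac12|E\setminus\mS|-2|E\cap\mS|\big)\le1,
\end{equation*}
because each pair contributes a factor $1$, $\frac12(e^{1/2}+e^{-2})$, or $e^{-3/2}$. Hence $|E\setminus\mS|\le4|E\cap\mS|+2x$ except with probability at most $e^{-x}$.

Apply this to every $E_j(\mB)$ with $x=|\mB|\log(N'/N)+N+j+u$. We have
\begin{equation*}
\sum_\mB(N/N')^{|\mB|}\le(1+N/N')^{N'}\le e^N,
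\end{equation*}
so all these inequalities hold together with probability at least $1-e^{-u}$. For $|t|\le1$,
\begin{equation*}
t^2\le\gamma_J^2+4\sum_{j=1}^J\gamma_j^2\mathbf{1}_{\{|t|\ge\gamma_j\}},\qquad\sum_{j=1}^J\gamma_j^2\mathbf{1}_{\{|t|\ge\gamma_j/2\}}\le\frac{16}{3}t^2 .
\end{equation*}
Multiply the inequality for $E_j(\mB_j)$ by $\gamma_j^2$ and sum over $j$. By~\eqref{eq:budget} and~\eqref{eq:sandwich}, with probability at least $1-e^{-u}$ every $X\in\mathcal{X}_N$ satisfies
\begin{equation}\label{eq:half}
\sum_{k\notin\mS}F_X(k)^2\le C_0\Big(\sum_{k\in\mS}F_X(k)^2+N\log\frac{em}{N}+u\Big),
\end{equation}
where we may take $C_0\ge4$.

\textbf{Step 4. Symmetrization.}
Now let the $2m$ pairs be i.i.d. By exchangeability, \eqref{eq:half} holds for $\mS=\{1,\ldots,m\}$ and all $X\in\mathcal{X}_N$ with probability at least $1-e^{-u}$.

Suppose that, given the first $m$ pairs, there is an $X$ for which $m\E F_X^2$ exceeds twice the right side of~\eqref{eq:half}. Then $m\E F_X^2\ge8$. Since $0\le F_X^2\le1$, Chebyshev's inequality gives $\sum_{k>m}F_X(k)^2\ge\frac m2\E F_X^2$ with conditional probability at least $1/2$, and in that case~\eqref{eq:half} fails. Such an $X$ therefore exists with probability at most $2e^{-u}$.
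\end{proof}

\subsection{Proof of Theorem~\ref{thm:upper}}\label{subsec:proof1}

By Lemma~\ref{lm:reduction}, it suffices to prove~\eqref{eq:key}. We may assume $m\ge14n$. For a number $u>0$ to be fixed in Step 5, put
\begin{equation*}
\delta=\Big(\frac nm\Big)^2,\qquad t=\sqrt{\frac nm},\qquad\xi=\frac{n\log(em/n)+u}{m}.
\end{equation*}

\textbf{Step 1. A Net of Normalizations.}
Let $\Gamma$ be a standard Gaussian vector in $\R^{2n\times2n}\oplus\R\oplus\R$, independent of $\va$. The sets
\begin{equation*}
\{(\va,\Gamma):\ip{\Gamma}{\Xi_\theta(\va)}>0\},\qquad\theta\in\Theta,
\end{equation*}
form a family of bounded complexity with $5n$ parameters. A Gaussian hyperplane separates two unit vectors with probability equal to their angle divided by $\pi$. Their squared distance is at most twice that angle. Lemma~\ref{lm:VC}(a) thus provides a deterministic set $\Theta_0\subset\Theta$ with $\log|\Theta_0|\lesssim n\log(em/n)$ and the following property. For each $\theta\in\Theta$ there is $\theta_0\in\Theta_0$ such that
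\begin{equation}\label{eq:net}
\E\big[\|Q_\theta-Q_{\theta_0}\|_F^2+(D_\theta-D_{\theta_0})^2\big]\le2\pi\delta .
\end{equation}

\textbf{Step 2. The Good Event.}
Let $N=4n$ and $A_\theta=\frac12\diag(Q_\theta,-Q_\theta)$. Apply Proposition~\ref{prop:comp} to $(A_{\theta_0},D_{\theta_0})$ for each $\theta_0\in\Theta_0$, with $u+\log|\Theta_0|$ in place of $u$. With probability at least $1-2e^{-u}$,
\begin{equation}\label{eq:event1}
\E F_X(A_{\theta_0},D_{\theta_0})^2\lesssim\E_mF_X(A_{\theta_0},D_{\theta_0})^2+\xi\qquad\text{for all }\theta_0\in\Theta_0,\ X\in\mathcal{X}_N .
\end{equation}

For $\theta,\theta_0\in\Theta$ and $\vg\in\R^N$, let
\begin{equation*}
\Delta_{\vg}(\va)=\vg^\top\big(A_\theta(\va)-A_{\theta_0}(\va)\big)\vg+D_\theta(\va)-D_{\theta_0}(\va).
\end{equation*}
This has the form $p_1/\sqrt{q_1}-p_2/\sqrt{q_2}$, where $p_1,p_2,q_1,q_2$ are polynomials of degree at most $8$ in $(\wt\va,\theta,\theta_0,\vg)$ and $q_1,q_2>0$. The condition $|p_1/\sqrt{q_1}-p_2/\sqrt{q_2}|>t$ defines a fixed semialgebraic set of tuples $(p_1,p_2,q_1,q_2,t)$. So the sets $\{\va:|\Delta_{\vg}(\va)|>t\}$ form a family of bounded complexity with $14n$ parameters. By Lemma~\ref{lm:VC}(b), with probability at least $1-e^{-u}$,
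\begin{equation}\label{eq:event2}
\PP_m(|\Delta_{\vg}|>t)\lesssim\PP(|\Delta_{\vg}|>t)+\xi\qquad\text{for all }\theta,\theta_0,\vg .
\end{equation}
From now on we fix a sample satisfying~\eqref{eq:event1} and~\eqref{eq:event2}.

\textbf{Step 3. Passing to the Net.}
Let $H\in\mT_r$. Take $W,T,\theta$ from Proposition~\ref{prop:quad} and $\theta_0$ from~\eqref{eq:net}. Set
\begin{equation*}
K=T^{-1}\wt HT^{-1},\qquad P=T^{-1}WT^{-1},\qquad X=\diag(I_{2n}+P+K,\ I_{2n}+P-K).
\end{equation*}
Then $-P\preceq K\preceq P$ and $P_{ii}=I_2$. Hence $X\in\mathcal{X}_N$, and the diagonal entries of $X$ are at most $3$. Define
\begin{equation*}
\phi=\frac{\va^*H\va}{R_\theta}=\ip{K}{Q_\theta}+D_\theta,\qquad\phi_0=\ip{K}{Q_{\theta_0}}+D_{\theta_0},\qquad\Delta=\phi-\phi_0 .
\end{equation*}

We test $\Delta$ with a random rank-one matrix, in the spirit of the sampling argument for margin bounds in~\cite{SFBL}. Let $\vg=(\vg_+,\vg_-)\sim N(0,X)$ be independent of $\va$, and put $K^{\vg}=\frac12(\vg_+\vg_+^\top-\vg_-\vg_-^\top)$. Then $\E_{\vg}K^{\vg}=K$, and the entries of $K^{\vg}$ have second moments bounded by a universal constant. Moreover,
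\begin{equation*}
\Delta_{\vg}=\ip{K^{\vg}}{Q_\theta-Q_{\theta_0}}+D_\theta-D_{\theta_0},\qquad\E_{\vg}\Delta_{\vg}=\Delta .
\end{equation*}
By~\eqref{eq:signs},
\begin{equation*}
\E_\varepsilon\Delta_{\vg}(\varepsilon\va)^2=(D_\theta-D_{\theta_0})^2+2\sum_{i\ne j}\ip{K^{\vg}_{ij}}{(Q_\theta-Q_{\theta_0})_{ij}}^2 .
\end{equation*}
The Cauchy--Schwarz inequality in each block and~\eqref{eq:net} now give
\begin{equation}\label{eq:popDelta}
\E\Delta^2\le\E_{\vg}\E\Delta_{\vg}^2\lesssim\delta\le\xi .
\end{equation}

If $|\Delta(\va_k)|>2t$, then~\eqref{eq:PZ} shows that $|\Delta_{\vg}(\va_k)|>t$ with probability at least $1/144$ over $\vg$. Using~\eqref{eq:event2}, Markov's inequality, and~\eqref{eq:popDelta}, we get
\begin{equation*}
\PP_m(|\Delta|>2t)\le144\,\E_{\vg}\PP_m(|\Delta_{\vg}|>t)\lesssim\delta/t^2+\xi\lesssim\xi .
\end{equation*}
Therefore
\begin{equation}\label{eq:empDelta}
\E_m\min\{1,\Delta^2\}\le4t^2+\PP_m(|\Delta|>2t)\lesssim\xi .
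\end{equation}

\textbf{Step 4. Removing the Denominator.}
For our choice of $X$,
\begin{equation*}
F:=F_X(A_{\theta_0},D_{\theta_0})=\frac{\phi_0}{1+\ip{I_{2n}+P}{|Q_{\theta_0}|}}.
\end{equation*}
Fix $\va$. By~\eqref{eq:signs}, the average of $|Q_{\theta_0}(\varepsilon\va)|$ over $\varepsilon$ is the block diagonal part of $|Q_{\theta_0}(\va)|$. Since $P_{ii}=I_2$, \eqref{eq:Qnuc} gives
\begin{equation*}
\E_\varepsilon\ip{I_{2n}+P}{|Q_{\theta_0}(\varepsilon\va)|}=2\|Q_{\theta_0}(\va)\|_*\le4 .
\end{equation*}
So the denominator of $F(\varepsilon\va)$ exceeds $1153$ with probability at most $1/288$. The numerator is a polynomial of degree at most two in $\varepsilon$, to which~\eqref{eq:PZ} applies. It follows that $\E_\varepsilon F(\varepsilon\va)^2\gtrsim\E_\varepsilon\phi_0(\varepsilon\va)^2$. Integrating over $\va$,
\begin{equation}\label{eq:denom}
\E\phi_0^2\lesssim\E F^2 .
\end{equation}

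\textbf{Step 5. Summary.}
Pointwise, $F^2\le\min\{1,\phi_0^2\}\le2\min\{1,\phi^2\}+2\min\{1,\Delta^2\}$. Combining Proposition~\ref{prop:quad} with \eqref{eq:popDelta}, \eqref{eq:denom}, \eqref{eq:event1}, and~\eqref{eq:empDelta}, in this order, yields
\begin{equation*}
\frac{\zeta^3}{r}\lesssim\E\phi^2\lesssim\E F^2+\xi\lesssim\E_mF^2+\xi\lesssim\E_m\min\{1,\phi^2\}+\xi .
\end{equation*}
Take $u=c_1\zeta^3m/r$ with $c_1$ small, and then take $C_1$ in~\eqref{eq:m} large. Then $\xi$ is a small enough multiple of $\zeta^3/r$ to be absorbed into the left side. As $R_\theta^2\ge r$, we have $r\min\{1,\phi^2\}\le\min\{r,(\va^*H\va)^2\}$, and~\eqref{eq:key} follows. The failure probability is at most $3e^{-u}$, which is at most $e^{-u/2}$ when $C_1$ is large. \qed

\subsection{Proof of Theorem~\ref{thm:lower}}

Under the law~\eqref{eq:law}, a sample essentially reads a single entry of a matrix with zero diagonal. Let $\rho_{k,1}>\rho_{k,2}>\rho_{k,3}$ be the three largest moduli among the entries $a_{k,i}$ of $\va_k$. Let $i_k<j_k$ be the positions of the two largest, and put $\psi_k=\arg(\overline{a_{k,i_k}}\,a_{k,j_k})$. The pairs $\{i_k,j_k\}$ are independent and uniform. They form the edges of a random graph $\mathcal{G}$ on $\{1,\ldots,n\}$. The next fact is checked in Appendix~\ref{ap:graph}.

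\begin{fact}\label{fact:graph}
If $m\le n^{5/4}$, the following hold with probability tending to one.
\begin{itemize}
\item[(i)] $\rho_{k,3}\le n^{-10}\rho_{k,2}$ for every $k$.
\item[(ii)] No three samples have the same pair.
\item[(iii)] If samples $k\ne l$ have the same pair, then $|\sin(\psi_k-\psi_l)|\ge1/n$.
\end{itemize}
\end{fact}

\begin{lemma}\label{lm:interp}
Let $n\ge3$ and assume (i)--(iii). Let $H_0\in\mathcal{H}_n$ vanish on the diagonal and on the edges of $\mathcal{G}$, with $\|H_0\|_{\max}\le1$. Then there is $H_1\in\mathcal{H}_n$ with zero diagonal such that $\mA(H_1)=\mA(H_0)$ and $\|H_1\|_{\max}\le4n^{-7}$.
\end{lemma}

\begin{proof}
For $H\in\mathcal{H}_n$ with zero diagonal, write
\begin{equation*}
\frac{\va_k^*H\va_k}{2\rho_{k,1}\rho_{k,2}}=\mathcal{L}(H)_k+\mathcal{L}'(H)_k,\qquad\mathcal{L}(H)_k=\Re\big(e^{\mathrm{i}\psi_k}H_{i_kj_k}\big).
\end{equation*}
For every other pair of positions, the product of the two moduli is at most $\rho_{k,1}\rho_{k,3}$. By (i), $\|\mathcal{L}'(H)\|_{\ell_\infty}\le n^{-8}\|H\|_{\max}$.

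Each edge carries one complex unknown and, by (ii), at most two real equations. By (iii), $\mathcal{L}$ has a real-linear right inverse $\mathcal{R}$, with values in the Hermitian matrices supported on the edges, such that $\|\mathcal{R}\x\|_{\max}\le2n\|\x\|_{\ell_\infty}$. The operator $\mathcal{L}'\mathcal{R}$ has norm at most $2n^{-7}\le1/2$ on $\ell_\infty$. Set
\begin{equation*}
H_1=\mathcal{R}(I+\mathcal{L}'\mathcal{R})^{-1}\mathcal{L}'(H_0).
\end{equation*}
Then $\|H_1\|_{\max}\le4n^{-7}$ and $(\mathcal{L}+\mathcal{L}')(H_1)=\mathcal{L}'(H_0)=(\mathcal{L}+\mathcal{L}')(H_0)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Choose $d$ with $2\beta<d<2(r-1)\log(r-1)$. Let $k$ be the least positive integer with $d<2k\log k$. Achlioptas and Naor~\cite[Theorem 1]{AN} proved that the Erd\H{o}s--R\'enyi graph $G(n,d/n)$ has chromatic number $k$ or $k+1$ with probability tending to one. Here $k+1\le r$.

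With probability tending to one, $G(n,d/n)$ has more than $\beta n$ edges. Both it and $\mathcal{G}$ are uniform given their numbers of edges, so they can be coupled to satisfy $\mathcal{G}\subset G(n,d/n)$ on that event. Hence, with probability tending to one, $\mathcal{G}$ has a proper $r$-coloring and (i)--(iii) hold.

Let $\x_1,\ldots,\x_r\in\{0,1\}^n$ be the indicator vectors of the color classes, and put
\begin{equation*}
M_0=\sum_{l=1}^r\x_l\x_l^* .
\end{equation*}
The matrix $H_0=M_0-I_n$ satisfies the hypotheses of Lemma~\ref{lm:interp}. Let $M_1=I_n+H_1$. Then $\mA(M_1)=\mA(M_0)$, and both matrices have trace $n$. Finally, $\|H_1\|_{op}\le4n^{-6}<1$, so $M_1\succ0$.
\end{proof}

\begin{remark}[Indefinite Targets]\label{re:nuclear}
Theorem~\ref{thm:upper} has no analogue for nuclear norm minimization with indefinite targets. Take the law~\eqref{eq:law} and $m\le n^{5/4}$. With probability tending to one, $\{1,2\}$ is not an edge of $\mathcal{G}$. Lemma~\ref{lm:interp} then shows that $\pmb{e}_1\pmb{e}_2^*+\pmb{e}_2\pmb{e}_1^*$ has the same samples as a matrix of nuclear norm at most $4n^{-5}$.
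\end{remark}

\section{Stability of Phase Retrieval}\label{sec:PR}

Let $\mathcal{F}(\x)=\mA(\x\x^*)$ be the phaseless operator, and let $\dist(\x,\x')=\min_\varphi\|e^{\mathrm{i}\varphi}\x-\x'\|_{\ell_2}$. Huang and Li~\cite{HL} proved stability of $\mathcal{F}$ from $\mathcal{O}(n)$ samples under $4+\delta$ moments. The two ambiguities in part (a) below are well known~\cite{KS,HL}. Among symmetric laws they turn out to be the only obstructions, both to stability and to PhaseLift.

\begin{theorem}\label{thm:PR}
Let $\mu$ be any symmetric probability measure on $\C$. Let $n\ge2$, and let all entries of $\{\va_k\}_{k=1}^m$ be independent with law $\mu$.
\begin{itemize}
\item[(a)] Suppose that $\mu$ is concentrated on a circle centered at $0$ or on a line through $0$. Then for every $m$, almost surely, $\mathcal{F}$ does not determine all signals up to a global phase.
\item[(b)] Otherwise there are $C_\mu,c_\mu>0$, depending only on $\mu$, such that for $m\ge C_\mu n$ the following holds with probability at least $1-e^{-c_\mu m}$. For all $q\ge1$ and $\x,\x'\in\C^n$,
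\begin{equation*}
\|\mathcal{F}(\x)-\mathcal{F}(\x')\|_{\ell_q}\ge c_\mu\,m^{1/q}\dist^2(\x,\x').
\end{equation*}
Moreover, for all $\x_0$ and $\pmb{\omega}$, each solution $M^\sharp$ of~\eqref{PSD} with $\y=\mathcal{F}(\x_0)+\pmb{\omega}$ satisfies
\begin{equation*}
\|M^\sharp-\x_0\x_0^*\|_F\le C_\mu\,m^{-1/q}\|\pmb{\omega}\|_{\ell_q}.
\end{equation*}
\end{itemize}
\end{theorem}

\begin{proof}
For a circle, $\mathcal{F}(\pmb{e}_1)=\mathcal{F}(\pmb{e}_2)$. For a line, $\mathcal{F}(\pmb{e}_1+\mathrm{i}\pmb{e}_2)=\mathcal{F}(\pmb{e}_1-\mathrm{i}\pmb{e}_2)$. This proves (a).

For (b), rescaling $\mu$ changes only the constants. By Remark~\ref{re:adm}, we may assume that $\va$ is $\zeta$-admissible with $\zeta=\zeta(\mu)$. The recovery bound is then Theorem~\ref{thm:upper} with $r=1$.

Let $H=\x\x^*-\x'\x'^*$ be nonzero. Since $H+\x'\x'^*\succeq0$, we have $H/\|H\|_F\in\mT_1$, and~\eqref{eq:lq} applies on the same event. It remains to note that
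\begin{equation*}
\|H\|_F^2\ge\tfrac12\big(\|\x\|_{\ell_2}^2+\|\x'\|_{\ell_2}^2\big)^2-2|\x^*\x'|^2\ge\tfrac12\dist^4(\x,\x').\qedhere
\end{equation*}
\end{proof}

\appendix

\section{Proof of Fact~\ref{fact:bregman}}\label{ap:bregman}

Let $\lambda_1,\ldots,\lambda_N$ be the eigenvalues of $X^{-1/2}YX^{-1/2}$, and put $s=\max_i|\lambda_i-1|$. The left side of the claimed inequality equals
\begin{equation*}
\sum_i(\lambda_i-1-\log\lambda_i)\ge\tfrac14\min\{1,s^2\}.
\end{equation*}
We have $-sX\preceq Y-X\preceq sX$. Splitting $A$ into its positive and negative parts shows that $\ip{A}{Y-X}$ and $\ip{|A|}{Y-X}$ are both at most $s\ip{|A|}{X}$ in absolute value. Furthermore,
\begin{equation*}
F_Y-F_X=\frac{\ip{A}{Y-X}-F_Y\ip{|A|}{Y-X}}{1+\ip{|A|}{X}}.
\end{equation*}
Since $|F_X|,|F_Y|\le1$, we get $|F_Y-F_X|\le2\min\{1,s\}$, and the fact follows.

\section{Proof of Fact~\ref{fact:graph}}\label{ap:graph}

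For a given sample, let $U_{(2)}<U_{(3)}$ be the second and third smallest of the $n$ uniform variables in~\eqref{eq:law}. Their difference has the law of the minimum of $n$ independent uniform variables. Thus
\begin{equation*}
\PP\big(U_{(3)}-U_{(2)}<n^{-5/2}\big)\le n^{-3/2},\qquad\PP\big(U_{(3)}>n^{-9/10}\big)\le n^2(1-n^{-9/10})^{n-2}.
\end{equation*}
Both bounds are $o(1/m)$. Outside these events,
\begin{equation*}
\log\frac{\rho_{k,2}}{\rho_{k,3}}=U_{(2)}^{-2}-U_{(3)}^{-2}\ge\frac{2(U_{(3)}-U_{(2)})}{U_{(3)}^3}\ge2n^{1/5},
\end{equation*}
which gives (i) for large $n$. The probability that (ii) fails is at most $m^3\binom n2^{-2}\lesssim n^{-1/4}$. The angles $\psi_k$ are independent, uniform, and independent of the pairs. So (iii) fails with probability at most $m^2\binom n2^{-1}n^{-1}\lesssim n^{-1/2}$.

\begin{thebibliography}{99}

\bibitem{ADRT} P. Abdalla, J. de Dios Pont, J. P. G. Ramos, and M. A. Taylor. Stable phase retrieval for spans of independent random variables. arXiv:2607.06693, 2026.

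\bibitem{AN} D. Achlioptas and A. Naor. The two possible values of the chromatic number of a random graph. \emph{Ann. of Math.}, 162:1335--1351, 2005.

\bibitem{BBL} S. Boucheron, O. Bousquet, and G. Lugosi. Theory of classification: a survey of some recent advances. \emph{ESAIM Probab. Stat.}, 9:323--375, 2005.

\bibitem{BIK} W. Burstein, A. Iosevich, and B. Krause. Fourier ratio and restricted isometry via entropic descent. arXiv:2609.22568, 2026.

\bibitem{CL} E. J. Cand\`es and X. Li. Solving quadratic equations via PhaseLift when there are about as many equations as unknowns. \emph{Found. Comput. Math.}, 14:1017--1026, 2014.

\bibitem{CSV} E. J. Cand\`es, T. Strohmer, and V. Voroninski. PhaseLift: exact and stable signal recovery from magnitude measurements via convex programming. \emph{Comm. Pure Appl. Math.}, 66:1241--1274, 2013.

\bibitem{CCG} Y. Chen, Y. Chi, and A. J. Goldsmith. Exact and stable covariance estimation from quadratic sampling via convex programming. \emph{IEEE Trans. Inform. Theory}, 61:4034--4059, 2015.

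\bibitem{DH} L. Demanet and P. Hand. Stable optimizationless recovery from phaseless linear measurements. \emph{J. Fourier Anal. Appl.}, 20:199--221, 2014.

\bibitem{Forster} J. Forster. A linear lower bound on the unbounded error probabilistic communication complexity. \emph{J. Comput. System Sci.}, 65:612--625, 2002.

\bibitem{GJ} P. W. Goldberg and M. R. Jerrum. Bounding the Vapnik--Chervonenkis dimension of concept classes parameterized by real numbers. \emph{Machine Learning}, 18:131--148, 1995.

\bibitem{Haussler} D. Haussler. Sphere packing numbers for subsets of the Boolean $n$-cube with bounded Vapnik--Chervonenkis dimension. \emph{J. Combin. Theory Ser. A}, 69:217--232, 1995.

\bibitem{HR} I. Haviv and O. Regev. The restricted isometry property of subsampled Fourier matrices. In \emph{Proc. 27th ACM--SIAM Symposium on Discrete Algorithms}, 288--297, 2016.

\bibitem{HL} G. Huang and S. Li. Low-rank matrix recovery via heavy-tailed quadratic sampling. arXiv:2607.08671, 2026.

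\bibitem{KKRT} M. Kabanava, R. Kueng, H. Rauhut, and U. Terstiege. Stable low-rank matrix recovery via null space properties. \emph{Inf. Inference}, 5:405--441, 2016.

\bibitem{KS} F. Krahmer and D. St\"oger. Complex phase retrieval from subgaussian measurements. \emph{J. Fourier Anal. Appl.}, 26:89, 2020.

\bibitem{KRT} R. Kueng, H. Rauhut, and U. Terstiege. Low rank matrix recovery from rank one measurements. \emph{Appl. Comput. Harmon. Anal.}, 42:88--116, 2017.

\bibitem{OD} R. O'Donnell. \emph{Analysis of Boolean Functions}. Cambridge University Press, 2014.

\bibitem{SFBL} R. E. Schapire, Y. Freund, P. Bartlett, and W. S. Lee. Boosting the margin: a new explanation for the effectiveness of voting methods. \emph{Ann. Statist.}, 26:1651--1686, 1998.

\bibitem{Tik} K. Tikhomirov. The smallest singular value of random rectangular matrices with no moment assumptions on entries. \emph{Israel J. Math.}, 212:289--314, 2016.

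\bibitem{Tyler} D. E. Tyler. A distribution-free $M$-estimator of multivariate scatter. \emph{Ann. Statist.}, 15:234--251, 1987.

\bibitem{Zhang} T. Zhang. Covering number bounds of certain regularized linear function classes. \emph{J. Mach. Learn. Res.}, 2:527--550, 2002.

\end{thebibliography}

\end{document}
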